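# Sparse DFT recovery with arbitrary missing values: a sharp threshold for dimension-free preconditioning of the interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the preconditioned Karush–Kuhn–Tucker (KKT) systems that arise when a sparse discrete Fourier transform (DFT) is recovered from noisy, incomplete data by an interior point method (IPM). Kuang et al. proved that, for a fixed nondegenerate instance, their condition number has a finite limit as the barrier parameter vanishes. We remove the nondegeneracy assumptions: the condition number remains bounded in this limit if and only if the solution is unique. Our main result is a bound that holds on the entire central path and does not depend on the signal length $n$. It applies to every pattern that erases at most a fraction $f<1/2$ of the samples. It holds with high probability for signals with random support and signs, amplitudes above the noise level, and $k=o(n^{1-1/\lceil 1/(2f)\rceil})$ expected nonzero coefficients. This threshold is sharp for every $f$. No restricted isometry property is assumed, and the preconditioner is unchanged.

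## 1. Introduction

A signal with a sparse DFT can be reconstructed even when some of its samples are lost. In X-ray crystallography, the lost samples surround the Bragg peaks. Their positions are dictated by the crystal, so they cannot be modeled as random, and the data sets are too large for matrix factorizations.

Kuang, Rao, Montoison, Pacaud and Anitescu [12] write this reconstruction as a LASSO problem and solve it with a primal-dual IPM. They compute each Newton step by the conjugate gradient method (CG), with a preconditioner made of diagonal blocks. Their main result assumes strict complementarity and linear independence of the active columns. It states that the preconditioned condition number $\kappa_\mu$ tends to $1/\lambda_{\min}(Q^\star)$ as the barrier parameter $\mu$ tends to zero, where $Q^\star$ is the Gram matrix of those columns. They point out that scalability follows if the bound is uniform over the problem class. A limit for a fixed instance does not provide this uniformity, because it does not control $\kappa_\mu$ at a given $\mu$ as $n$ grows. In their experiment, the CG count in fact peaks well before the last IPM iteration.

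The closest other result is due to Fountoulakis, Gondzio and Zhlobich [8], who analyze essentially the same preconditioner under the restricted isometry property (RIP); see also [6]. For structured patterns, the RIP can already fail for vectors with a bounded number of nonzero entries. Other works control the spectrum by reformulating the Newton system [1, 10].

Structured patterns are also an obstacle in recovery theory. When a fraction $f$ of the samples is missing, the uncertainty principle of Donoho and Stark [7] guarantees $\ell_1$ recovery only for fewer than $1/(2f)$ coefficients. Much larger random supports are treated in [4, 5, 18]. Those results require a vanishing missing fraction or a coherence of order $1/\log n$, and they do not concern the central path.

### Contributions

- **Exact criterion for a fixed instance:** On the neighborhood used in [12], $\kappa_\mu=\Theta(1)$ as $\mu\to0$ if the solution is unique, and $\kappa_\mu=\Theta(1/\mu)$ otherwise. The limit found in [12] is a special case (Theorem 3.4).
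- **Dimension-free bound on the entire central path:** For a deterministic pattern and a random signal, we prove $\kappa_\mu\le(1+C_0\mu/\lambda^2)/\lambda_{\min}(Q^\star)$ for all $\mu>0$ simultaneously, where $\lambda$ is the penalty parameter. Both $C_0$ and $1/\lambda_{\min}(Q^\star)$ are bounded independently of $n$. The CG rate is independent of $n$ and $\mu$ (Theorem 4.9).
- **Sharp sparsity threshold:** For the DFT with at most $fn$ missing samples, the bound holds for every pattern when $k\ll n^{1-1/\lceil1/(2f)\rceil}$. It fails for a periodic pattern when $k\gg n^{1-1/\lceil1/(2f)\rceil}$ (Corollary 5.1 and Proposition 5.2). With 15% of the samples missing, the threshold is $n^{3/4}$.

### Summary

After fixing the notations in §2, we describe the KKT systems and prove the criterion for a fixed instance in §3. The dimension-free bound is established in §4 and applied to the DFT in §5. Open questions are listed in §6.

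## 2. Notations

We write $[n]=\{0,\dots,n-1\}$. Subvectors and submatrices are denoted by $x_{\mathcal J}$ and $Q_{\mathcal J\times\mathcal K}$, and $E_{\mathcal J}$ is the diagonal projector onto the coordinates in $\mathcal J$. The vector of ones is $\mathbf 1$, the coordinate vectors are $\mathbf e_i$, the entrywise product is $x\circ y$, and $a_+=\max\{a,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. If a matrix has positive eigenvalues, $\kappa(\cdot)$ is the ratio of the largest to the smallest.

## 3. Problem formulation

Let $A$ be a real orthogonal matrix of order $n$. In §5 it will be the real form of the inverse DFT. The missing samples form a nonempty set $\mathcal M\subsetneq[n]$. Let $M$ contain the rows of $A$ indexed by $\mathcal M$, and $M_\perp$ the other rows. The matrices
$$\Pi=M^\top M,\qquad Q=M_\perp^\top M_\perp=I-\Pi$$
are orthogonal projectors. Given observations $b$ and $\lambda>0$, we solve
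$$\min_{\beta\in\mathbb R^n}\ \tfrac12\|b-M_\perp\beta\|^2+\lambda\|\beta\|_1. \tag{3.1}$$

### 3.1. Primal-dual interior point method

As in [12], we replace $\|\beta\|_1$ by $\mathbf 1^\top z$ with $-z\le\beta\le z$. With slacks $s=(s_1,s_2)$ and multipliers $\nu=(\nu_1,\nu_2)$, the KKT conditions are $0\le s\perp\nu\ge0$ and
$$\begin{aligned}
M_\perp^\top(M_\perp\beta-b)-\nu_1+\nu_2&=0,& \lambda\mathbf 1-\nu_1-\nu_2&=0,\\
z+\beta-s_1&=0,& z-\beta-s_2&=0.
\end{aligned}\tag{3.2}$$

**Definition 3.1 (Centrality conditions).** Consider a point with $(s,\nu)>0$, and let $\mu=s^\top\nu/(2n)$.

- It is *central* if (3.2) holds and $s\circ\nu=\mu\mathbf 1$.
- It is in the *small neighborhood* if (3.2) holds and $\|s\circ\nu-\mu\mathbf 1\|\le\mu/2$.
- It is in the *large neighborhood*, with parameters $C>0$ and $\gamma\in(0,1)$, if the residuals in (3.2) have norm at most $C\mu$ and $s\circ\nu\ge\gamma\mu\mathbf 1$.

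The small neighborhood is that of short-step and predictor-corrector methods [20]. The large one is that of [12], after elimination of the equality multipliers.

### 3.2. Krylov methods and preconditioners

Let $\Sigma_j=\operatorname{diag}(s_j)^{-1}\operatorname{diag}(\nu_j)$, $\Lambda_1=\Sigma_1+\Sigma_2$ and $\Lambda_2=\Sigma_1-\Sigma_2$. The condensed KKT matrix and the preconditioner of [12] are
$$K=\begin{bmatrix}Q+\Lambda_1&\Lambda_2\\ \Lambda_2&\Lambda_1\end{bmatrix},\qquad P=\begin{bmatrix}I+\Lambda_1&\Lambda_2\\ \Lambda_2&\Lambda_1\end{bmatrix}.$$
We define
$$W=4(\Sigma_1^{-1}+\Sigma_2^{-1})^{-1},\qquad \Omega=(I+W^{-1})^{-1},\qquad \widehat K=M\Omega M^\top .$$

**Proposition 3.2.** *The spectrum of $P^{-1}K$ consists of $1$, with multiplicity $2n-|\mathcal M|$, and of the eigenvalues of $\widehat K$, which lie in $(0,1)$.*

*Proof.* We have $K=P-UU^\top$ with $U^\top=[M\ \ 0]$. Since $\Lambda_1-\Lambda_2^2\Lambda_1^{-1}=W$, the $(1,1)$ block of $P^{-1}$ is $(I+W)^{-1}=I-\Omega$. Hence the nonzero eigenvalues of $P^{-1}UU^\top$ are those of $U^\top P^{-1}U=I-\widehat K$. Finally, $0\prec\Omega\prec I$ and $MM^\top=I$. ∎

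We study the two condition numbers
$$\kappa_\mu=\kappa(P^{-1}K)=1/\lambda_{\min}(\widehat K),\qquad \widehat\kappa_\mu=\kappa(\widehat K)\le\kappa_\mu .$$
Suppose preconditioned CG for $Kx_\star=v$ starts at $x_0=P^{-1}v$. The initial error $(I-P^{-1}K)x_\star$ then lies in the invariant subspace of the eigenvalues different from $1$. In exact arithmetic, the classical CG estimate becomes
$$\|x_j-x_\star\|_K\le2\left(\frac{\sqrt{\widehat\kappa_\mu}-1}{\sqrt{\widehat\kappa_\mu}+1}\right)^j\|x_0-x_\star\|_K. \tag{3.3}$$

A standard monotonicity argument transfers bounds from the central path to the small neighborhood.

**Proposition 3.3.** *In the small neighborhood, $\frac14\Omega^c\preceq\Omega\preceq4\Omega^c$, where $\Omega^c$ corresponds to the central point with the same $\mu$.*

*Proof.* Let $x_i=s_i/s_i^c$, $y_i=\nu_i/\nu_i^c$ and $w_i=x_iy_i\ge1/2$. By (3.2), $(s-s^c)^\top(\nu-\nu^c)=\|M_\perp(\beta-\beta^c)\|^2$, so $\sum_i(x_i-1)(y_i-1)\ge0$. Therefore
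$$\sum_i(\sqrt{x_i}-\sqrt{y_i})^2\le\sum_i(1-\sqrt{w_i})^2\le\tfrac14 .$$
Dividing each term by $\sqrt{w_i}$ gives $\sqrt{x_i/y_i}+\sqrt{y_i/x_i}<5/2$. Thus $\Sigma_1$ and $\Sigma_2$ are within a factor $4$ of their central values, and so are $W$ and $\Omega$. ∎

### 3.3. Asymptotic behavior of a fixed instance

For $\mathcal J\subseteq[n]$, let $\widehat K_{\mathcal J}=M(I-E_{\mathcal J})M^\top$ and
$$\lambda_{\mathcal J}:=\lambda_{\min}(\widehat K_{\mathcal J})=1-\|\Pi_{\mathcal J\times\mathcal J}\|=\lambda_{\min}(Q_{\mathcal J\times\mathcal J}),\qquad \lambda_\emptyset=1 .$$
The solutions of (3.1) form a nonempty polytope. They all have the same fit $M_\perp\beta^\star$, and their nonzero entries have the signs of $g^\star=M_\perp^\top(b-M_\perp\beta^\star)$ [15]. Let $\mathcal A$ be the union of their supports, and let $\mathcal E=\{i:|g_i^\star|=\lambda\}\supseteq\mathcal A$.

**Theorem 3.4.** *Let $d$ be the dimension of the solution set of (3.1). As $\mu\to0$, uniformly on the large neighborhood, exactly $d$ eigenvalues of $P^{-1}K$ are $\Theta(\mu)$ and the others are $\Theta(1)$. Hence $\kappa_\mu=\Theta(1)$ if the solution is unique, and $\kappa_\mu=\Theta(1/\mu)$ otherwise. Moreover,*
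$$\lambda_{\mathcal E}-O(\mu)\le1/\kappa_\mu\le\lambda_{\mathcal A}+O(\mu). \tag{3.4}$$
*The constants depend on the instance and on the neighborhood.*

*Proof.* By averaging solutions, we obtain a KKT point $(\beta^\star,z^\star,s^\star,\nu^\star)$ such that $\beta^\star$ has support $\mathcal A$. In the large neighborhood, $\nu=O(1)$, $2\beta=s_1-s_2+O(\mu)$ and $2z=s_1+s_2+O(\mu)$. Expanding $(s-s^\star)^\top(\nu-\nu^\star)$ with (3.2) gives
$$s^\top\nu^\star+\nu^\top s^\star+\|M_\perp(\beta-\beta^\star)\|^2=O(\varepsilon),\qquad \varepsilon=\mu(1+\|s\|). \tag{3.5}$$

Consider the polyhedron
$$\mathcal X=\{s\ge0:\ M_\perp(s_1-s_2)=2M_\perp\beta^\star,\ s^\top\nu^\star=0\}.$$
Each of its points forms a KKT point with $\nu^\star$. Thus $\mathcal X$ is bounded, and $s_{1i}=s_{2i}=0$ on $\mathcal X$ for $i\notin\mathcal A$. By Hoffman's theorem [11], the distance to a nonempty polyhedron is at most a constant times the constraint violation. Hence $\operatorname{dist}(s,\mathcal X)=O(\varepsilon+\sqrt\varepsilon)$. For small $\mu$, this forces $s=O(1)$, and then $\operatorname{dist}(s,\mathcal X)=O(\sqrt\mu)$.

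Since $\gamma\mu\le s_i\nu_i\le2n\mu$, we have $W_{ii}^{-1}=\Theta((s_{1i}^2+s_{2i}^2)/\mu)$. We deduce the following estimates.

- If $i\in\mathcal A$, one of $s_{1i}^\star,s_{2i}^\star$ is positive. By (3.5) the corresponding multiplier is $O(\mu)$, so the slack is $\Theta(1)$ and $\Omega_{ii}=\Theta(\mu)$.
- If $i\notin\mathcal A$, both slacks are $O(\sqrt\mu)$, so $\Omega_{ii}=\Theta(1)$.
- If $i\notin\mathcal E$, both optimal multipliers are positive. By (3.5) both slacks are $O(\mu)$, so $\Omega_{ii}=1-O(\mu)$.

For some constants $c_1,c_2>0$, it follows that
$$c_1(\widehat K_{\mathcal A}+\mu I)\preceq\widehat K\preceq\widehat K_{\mathcal A}+c_2\mu I,\qquad (1-c_2\mu)\widehat K_{\mathcal E}\preceq\widehat K .$$
It remains to show that $\dim\ker\widehat K_{\mathcal A}=d$. The map $M^\top$ identifies this kernel with the vectors $h\in\ker M_\perp$ supported in $\mathcal A$. The difference of two solutions is such a vector. Conversely, adding a small multiple of such an $h$ to $\beta^\star$ preserves its fit and its signs, hence its optimality. ∎

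**Remark 1.** Under the assumptions of [12], $\mathcal E=\mathcal A$ and $Q^\star=Q_{\mathcal A\times\mathcal A}\succ0$, so (3.4) gives their limit. The $O(\sqrt\mu)$ estimate for degenerate indices is classical; see Monteiro and Wright [14]. The Hoffman constant above is not uniform in $n$, and the next section requires a different argument.

## 4. Dimension-free bounds on the central path

We fix an integer $r\ge1$ and numbers $p,\eta\ge0$ such that
$$p+(2r-1)\eta<1. \tag{4.1}$$

**Assumption 4.1 (Missing pattern).** There is a set $\mathcal Z$ with $|\mathcal Z|\le\log n$ such that $\Pi_{ii}\le p$ and $|\Pi_{il}|\le\eta$ for all $i\notin\mathcal Z$ and $l\ne i$.

Condition (4.1) is the coherence condition of Fuchs and Tropp [9, 16] for only $r$ nonzero coefficients. We will use it for signals with almost $n^{r/(r+1)}$ nonzero coefficients.

Let $\varphi(g)=g^3/(1-g^2)$ for $|g|<1$, and set
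$$d_0=1-p-(r-1)\eta,\qquad \delta=\tfrac14\Big(1-\frac{r\eta}{d_0}\Big),\qquad \rho=1-2\delta,\qquad L=\frac{3\sqrt r}{d_0}.$$
By (4.1), $d_0$ and $\delta$ are positive. We choose $t\in(\rho,1)$ such that $\varphi(t)(t-\rho)>L^2/(1-\rho^2)$, and we define
$$H=\frac{4L}{d_0(1-t^2)},\qquad C_0=\max\Big\{2H+6,\ \frac8{(1-t)^2},\ \frac{12}\delta\Big\},$$
$$\omega=\frac{1-p-r\eta}2,\qquad \alpha=\frac1{(r+1)(3r+5)}.$$

Our signal model is a Bernoulli version of the one used for support recovery by Candès and Plan [4].

**Assumption 4.2 (Signal).** We observe $b=M_\perp y$, where $y=\beta^\circ+\xi$ and $\beta_i^\circ=a_i\epsilon_i$.

- The amplitudes are deterministic, with $C_0\lambda\le a_i\le e^n\lambda$.
- The $\epsilon_i$ are independent. They take each of the values $\pm1$ with probability $k/(2n)$, and the value $0$ otherwise.
- The noise $\xi\sim N(0,\sigma^2I)$ is independent of $\epsilon$, and $\lambda\ge C_0\sigma\sqrt{\log n}$.

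Since $A$ is orthogonal, $\xi$ corresponds to white noise on the samples. We denote by $\mathcal S$ the support of $\beta^\circ$.

In the proofs of this section, $n$ is large and $k\le n^{r/(r+1)}$. The constants $C$, $C_1$, $C_2$ and those implied by $O(\cdot)$ depend only on $(p,\eta,r)$. In particular, they do not depend on $\mu$. We also take $\lambda=1$: dividing $b$ and all variables by $\lambda$ leaves $K$ and $P$ unchanged and replaces $\mu$ by $\mu/\lambda^2$.

### 4.1. Equations of the central path

Let $g=\nu_2-\nu_1$ and $B(g)=-\log(1-g^2)$. At a central point, $\nu_1=(\mathbf 1-g)/2$ and $\nu_2=(\mathbf 1+g)/2$, which yields
$$g=Q(y-\beta),\qquad \beta_i=\mu B'(g_i),\qquad W_{ii}^{-1}=\mu B''(g_i)\in\Big[2\mu,\ \frac{2\mu}{(1-|g_i|)^2}\Big]. \tag{4.2}$$
The first two equations say that $g$ minimizes $\frac12\|g-y\|^2+\mu\sum_iB(g_i)$ over $\ker M$. Thus they have a unique solution $g(\mu)$, which is smooth in $\mu$. Our goal is to keep $|g_i(\mu)|$ away from $1$ for all $i\notin\mathcal S$.

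Set $c=1+2\mu$ and $\tau=2\mu/c\in(0,1)$, so that $g_i+\beta_i=c\,(g_i+\tau\varphi(g_i))$. Let $\psi:\mathbb R\to(-1,1)$ be the inverse of $g\mapsto g+\tau\varphi(g)$. Then $g=g(\mu)$ if and only if, for some vector $u$,
$$g_l=\psi(\beta_l^\circ/c+u_l)\quad(l\in[n]),\qquad Mg=0,\qquad u-\xi/c\in\operatorname{range}\Pi. \tag{4.3}$$
In this case $g+\beta=\beta^\circ+cu$.

We will show that, around each index, (4.3) reduces approximately to a system involving at most $r$ elements of $\mathcal S$. The first lemma treats such a system.

**Lemma 4.3.** *Let $\mathcal N$ be the disjoint union of $\mathcal T$ and $\mathcal U$, with $|\mathcal T|\le r$ and $\mathcal T\cap\mathcal Z=\emptyset$. Let $g,x,w\in\mathbb R^{\mathcal N}$ satisfy $g=Q_{\mathcal N\times\mathcal N}x+w$, $\|w\|\le\delta$ and $\|g_{\mathcal T}\|_\infty\le1$. Suppose that, for all $l\in\mathcal U$,*
$$x_l=-\tau\varphi(g_l)\ \text{ if }|g_l|<t,\qquad -x_l\operatorname{sign}(g_l)\ge\tau\varphi(t)\ \text{ if }|g_l|\ge t. \tag{4.4}$$
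*Then $\|g_{\mathcal U}\|_\infty<t$ and $\|x_{\mathcal T}\|\le H$.*

*Proof.* The matrix $Q_{\mathcal T\times\mathcal T}$ is diagonally dominant with margin $d_0$. Its inverse therefore has norm at most $1/d_0$ on both $\ell_\infty$ and $\ell_2$. Eliminating $x_{\mathcal T}$ gives $g_{\mathcal U}=g^0+Q'x_{\mathcal U}$, where $Q'\succeq0$ is a Schur complement and
$$g^0=Q_{\mathcal U\times\mathcal T}Q_{\mathcal T\times\mathcal T}^{-1}(g_{\mathcal T}-w_{\mathcal T})+w_{\mathcal U}.$$
We have $\|g^0\|_\infty\le(1+\delta)r\eta/d_0+\delta\le\rho$ and $\|g^0\|\le L$.

By (4.4), $-x_l$ has the sign of $g_l$ on $\mathcal U$. Hence
$$\sum_{l\in\mathcal U}|x_l|\,(|g_l|-|g_l^0|)\le-x_{\mathcal U}^\top(g_{\mathcal U}-g^0)=-x_{\mathcal U}^\top Q'x_{\mathcal U}\le0 .$$
A term on the left is negative only if $|g_l|<|g_l^0|\le\rho$, and it is then at least $-\tau(g_l^0)^2/(1-\rho^2)$. Therefore
$$\sum_{l\in\mathcal U}|x_l|\,(|g_l|-|g_l^0|)_+\le\frac{\tau L^2}{1-\rho^2}. \tag{4.5}$$
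An index with $|g_l|\ge t$ would contribute at least $\tau\varphi(t)(t-\rho)$, contradicting the choice of $t$.

We now have $|x_l|\le|g_l|/(1-t^2)$ on $\mathcal U$. The indices with $|g_l|\le2|g_l^0|$ contribute at most $4L^2/(1-t^2)^2$ to $\|x_{\mathcal U}\|^2$. By (4.5), the others contribute at most $2L^2/(1-t^2)^2$. Thus $\|x_{\mathcal U}\|\le3L/(1-t^2)$, and $\|x_{\mathcal T}\|\le(\sqrt r+\delta+\|x_{\mathcal U}\|)/d_0\le H$. ∎

### 4.2. An auxiliary system

We draw $\epsilon$ in two stages. First, each index joins a set $\bar{\mathcal S}$ independently with probability $\bar q=n^{-(3r+4)\alpha}$. Next, we set $\epsilon_i=0$ outside $\bar{\mathcal S}$. Inside $\bar{\mathcal S}$, the $\epsilon_i$ are independent, symmetric, and nonzero with probability $k/(n\bar q)\le n^{-\alpha}$.

We need the following estimate of Tropp [17]. Let $X$ be a symmetric matrix of order $n$ with zero diagonal. If $\bar{\mathcal S}$ contains each index independently with probability $\bar q$, then, for an absolute constant $C$,
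$$\mathbb E\|X_{\bar{\mathcal S}\times\bar{\mathcal S}}\|\le C\Big(\log n\,\max_{i,l}|X_{il}|+\sqrt{\bar q\log n}\,\max_i\|X\mathbf e_i\|+\bar q\,\|X\|\Big). \tag{4.6}$$

**Lemma 4.4.** *With probability $1-O(n^{-\alpha}\log n)$, we have $\bar{\mathcal S}\cap\mathcal Z=\emptyset$ and $\lambda_{\bar{\mathcal S}}\ge\omega$.*

*Proof.* The first property fails with probability at most $\bar q\log n$. Write the off-diagonal part of $\Pi$ as $X'+X$, where $X'$ keeps the entries of modulus larger than $n^{-\alpha}$. The rows of $\Pi$ have norm at most $1$. Each row of $X'$ thus has at most $n^{2\alpha}$ nonzero entries and $\ell_1$ norm at most $n^\alpha$.

The probability that some row of $X'_{\bar{\mathcal S}\times\bar{\mathcal S}}$ has more than $r$ nonzero entries is at most $n\bar q\,(n^{2\alpha}\bar q)^{r+1}=n^{-\alpha}$. Since $\|X\|\le1+n^\alpha$, (4.6) and Markov's inequality give $\|X_{\bar{\mathcal S}\times\bar{\mathcal S}}\|\le\omega$ with probability $1-O(n^{-\alpha}\log n)$. Outside the exceptional events, $\|\Pi_{\bar{\mathcal S}\times\bar{\mathcal S}}\|\le p+r\eta+\omega=1-\omega$. ∎

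Until the end of §4.3, we fix $\mu$ and condition on such a set $\bar{\mathcal S}$. We modify (4.3) so that it is stable for every value of $(\epsilon,\xi)$. As in the witness constructions used for the LASSO [9, 19], we check afterwards that the modification is inactive.

For a closed interval $J$, let $\psi^J$ be the $C^1$ function that equals $\psi$ on $J$ and whose derivative, beyond each endpoint, falls linearly to zero over a unit length and then remains zero. Let $J_0=\psi^{-1}([-t,t])$. Let $J_1=\mathbb R$ if $\mu\ge1/2$, and $J_1=[2,\infty)$ otherwise.

- For $l\notin\bar{\mathcal S}$, let $\psi_{l,0}$ be the $C^1$ function that equals $\psi$ on $J_0$ and is affine on each side of $J_0$.
- For $l\in\bar{\mathcal S}$, let $\psi_{l,0}=\psi^{J_0}$ and $\psi_{l,\pm1}(u)=\pm\psi^{J_1}(a_l/c\pm u)$.

All these functions have derivatives in $[0,1]$, and $\psi_{l,0}'(0)=1$. For $l\notin\bar{\mathcal S}$, the derivative is at least $\omega'=1/(1+\varphi'(t))$. For $l\in\bar{\mathcal S}$, we have $|\psi_{l,0}|\le3/2$ and $|\psi_{l,\pm1}|\le1$.

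The derivatives are also $C$-Lipschitz, uniformly in $\mu$. Indeed, at $g=\psi(u)$ and with $v=1-|g|$, the identity $\varphi(g)=B'(g)/2-g$ gives $|\varphi|\le1/v$, $|\varphi''|\le v^{-3}$ and $1+\tau\varphi'\ge\max\{1,\tau/(2v^2)\}$. Hence
$$|\psi''(u)|=\frac{\tau|\varphi''|}{(1+\tau\varphi')^3}\le\min\{v^{-3},\ 8v^3/\tau^2\}.$$
On $J_0$, we have $v\ge1-t$. On $J_1$, either $\tau\ge1/2$, or $\tau\varphi(g)\ge1$ and therefore $v\le\tau$.

The auxiliary system is
$$g_l=\psi_{l,\epsilon_l}(u_l)\quad(l\in[n]),\qquad Mg=0,\qquad u-\xi/c\in\operatorname{range}\Pi. \tag{4.7}$$
Let $D$ be diagonal, with entries in $[0,1]$ that are at least $\omega'$ outside $\bar{\mathcal S}$. Then $MDM^\top\succeq\omega'\widehat K_{\bar{\mathcal S}}\succeq\omega\omega'I$, so
$$G_D:=M^\top(MDM^\top)^{-1}M\quad\text{satisfies}\quad\|G_D\|\le C .$$
Writing $u=\xi/c+M^\top h$, we see that (4.7) is the stationarity condition of a strongly convex function of $h$. It has a unique solution, which is $C^1$ in $\xi$. By uniqueness, $u$ and $g$ are odd functions of $(\epsilon,\xi)$.

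Set $x=g-u$. Then
$$g=Qx+Q\xi/c. \tag{4.8}$$
Moreover, (4.4) holds whenever $\epsilon_l=0$, because $u\mapsto u-\psi_{l,0}(u)$ is odd and nondecreasing.

### 4.3. Concentration estimates

For a function $F(\epsilon,\xi)$ and $i\in\bar{\mathcal S}$, let $\partial_iF(\epsilon,\xi)$ be the largest absolute change of $F$ produced by modifying $\epsilon_i$ alone. System (4.7) has the form of a regression M-estimator with a fixed design, whose derivatives with respect to the data are studied in [13]. Here we need finite differences.

**Lemma 4.5.** *Let $F=\sum_lv_l\,\phi_l(\epsilon_l,u_l)$, where $\phi_l(\epsilon,u)$ is one of*
$$u,\qquad \psi_{l,\epsilon}(u)-u,\qquad \epsilon^2+\frac{u^2}{1+u^2}.$$
*Let $D_\phi$ be the diagonal matrix with entries $\frac{\partial\phi_l}{\partial u}(\epsilon_l,u_l)$. At every $(\epsilon,\xi)$,*
$$\partial_iF\le C(\|D_\phi v\|+\|v\|_\infty),\qquad \sum_i(\partial_iF)^2\le C\|v\|^2,\qquad \|\nabla_\xi F\|\le C\|D_\phi v\| .$$

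*Proof.* Let $D=\operatorname{diag}(\psi'_{l,\epsilon_l}(u_l))$. The Jacobian of $u$ with respect to $\xi$ is $(I-G_DD)/c$, which gives the last bound.

For each $i\in\bar{\mathcal S}$, choose any replacement value $\epsilon_i'$. For $\theta\in[0,1]$, let $u+\Delta^i(\theta)$ solve (4.7) with the $i$th function replaced by $(1-\theta)\psi_{i,\epsilon_i}+\theta\psi_{i,\epsilon_i'}$. Let $D^i(\theta)$ be the diagonal matrix of derivatives at this solution. We have $\Delta^i\in\operatorname{range}\Pi$, and differentiation in $\theta$ gives
$$MD^i\dot\Delta^i=-\chi_iM\mathbf e_i,\qquad|\chi_i(\theta)|\le3 .$$
Thus $\dot\Delta^i=-\chi_iG_{D^i}\mathbf e_i$, and both $\|\dot\Delta^i\|$ and $\|\Delta^i\|$ are at most $C$.

We claim that the matrix $\Delta$ with columns $\Delta^i$ also has bounded norm. To see this, we rewrite the equation using $D$, which does not depend on $i$:
$$\dot\Delta^i=-G_D\big(\chi_i\mathbf e_i+(D^i-D)\dot\Delta^i\big).$$
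Here $|(D^i-D)_{ii}|\le1$, and $|(D^i-D)_{ll}|\le C|\Delta_l^i|$ for $l\ne i$. For a unit vector $h$ and $w=G_Dh$, the Cauchy–Schwarz inequality gives
$$(h^\top\dot\Delta^i)^2\le Cw_i^2+C\sum_lw_l^2(\Delta_l^i)^2 .$$
We sum over $i$ and use $\sum_i(\Delta_l^i)^2\le\|\Delta\|^2$ to obtain $\|\dot\Delta\|\le C(1+\|\Delta\|)$. Since $\Delta(0)=0$, Gronwall's inequality yields $\|\Delta(1)\|\le C$.

Now write $\Delta=\Delta(1)$. By Taylor's formula, replacing $\epsilon_i$ by $\epsilon_i'$ changes $F$ by at most
$$|(D_\phi v)^\top\Delta^i|+C\sum_l|v_l|(\Delta_l^i)^2+C|v_i| .$$
This gives the first bound. The square of the middle term is at most $C\sum_lv_l^2(\Delta_l^i)^2$. Summing the squares over $i$ and using $\|\Delta\|\le C$ gives the second bound, since the $\epsilon_i'$ were arbitrary. ∎

The next lemma combines Gaussian concentration with a Poisson-type inequality of Bobkov and Ledoux [2]. We derive the form we need from the standard tools in [3].

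**Lemma 4.6.** *Suppose that $\partial_iF\le\varrho$ and $\sum_i(\partial_iF)^2\le V$ everywhere, and that $F$ is $\varrho$-Lipschitz in $\xi$. Then $\operatorname{Var}F\le4Vn^{-\alpha}+\varrho^2/\log n$. If $n$ is large enough in terms of $\alpha$ and $V/\varrho^2$, then*
$$\mathbb P\big(|F-\mathbb EF|>(4+12/\alpha)\varrho\big)\le n^{-5}.$$

*Proof.* Let $\bar F=\mathbb E_\xi F$. Since $\sigma^2\le1/\log n$, the Gaussian concentration and Poincaré inequalities give $\mathbb P(|F-\bar F|>4\varrho)\le2n^{-8}$ and $\mathbb E(F-\bar F)^2\le\varrho^2/\log n$.

Let $o_i$ be the oscillation of $\bar F$ in $\epsilon_i$. By Jensen's inequality, $o_i\le\varrho$ and $\sum_io_i^2\le4V$. Resampling $\epsilon_i$ changes it with probability at most $2n^{-\alpha}$. The Efron–Stein inequality then gives $\operatorname{Var}\bar F\le4Vn^{-\alpha}$.

For $\theta>0$, with entropy, covariance and expectation taken in $\epsilon_i$ only, we similarly have
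$$\operatorname{Ent}_i(e^{\theta\bar F})\le\operatorname{Cov}_i(\theta\bar F,e^{\theta\bar F})\le n^{-\alpha}\theta^2o_i^2e^{\theta\varrho}\,\mathbb E_ie^{\theta\bar F}.$$
By subadditivity of entropy, $\frac{d}{d\theta}\big(\theta^{-1}\log\mathbb Ee^{\theta\bar F}\big)\le4Vn^{-\alpha}e^{\theta\varrho}$. Integrating, we get
$$\log\mathbb Ee^{\theta(\bar F-\mathbb EF)}\le4Vn^{-\alpha}\theta^2e^{\theta\varrho}.$$
For $\theta=\alpha\log n/(2\varrho)$ and large $n$, the right side is at most $1$. Markov's inequality gives $\mathbb P(\bar F-\mathbb EF>12\varrho/\alpha)\le e\,n^{-6}$. The same argument applies to $-F$. ∎

**Lemma 4.7.** *There is a constant $C_2$ such that $\mathbb P(\|x_{\mathcal N}\|>C_2)\le5^{|\mathcal N|}n^{-5}$ for every fixed $\mathcal N\subseteq[n]$.*

*Proof.* For a unit vector $v$, the function $v^\top x$ is odd, so its mean is zero. Lemmas 4.5 and 4.6 give $\mathbb P(|v^\top x|>C)\le n^{-5}$. We apply this to a $1/2$-net of the unit sphere of $\mathbb R^{\mathcal N}$ with at most $5^{|\mathcal N|}$ points. ∎

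We now show that small entries of $Q$ contribute little to (4.8), however numerous they are.

**Lemma 4.8.** *For every $\delta'\in(0,1)$, there are $\zeta>0$ and $n'$, depending only on $(\delta',p,\eta,r)$, with the following property. If $n\ge n'$, $\|v\|\le1$ and $\|v\|_\infty\le\zeta$, then $\mathbb P(|v^\top x|>\delta')\le2n^{-5}$.*

*Proof.* Let $\zeta<1$, $F=v^\top x$ and
$$Y=\sum_lv_l^2\Big(\epsilon_l^2+\frac{u_l^2}{1+u_l^2}\Big).$$
The matrix $D_\phi$ associated with $F$ has entries $\psi'_{l,\epsilon_l}(u_l)-1$. These are bounded in modulus by $1$, and by $C|u_l|$ when $\epsilon_l=0$. Hence $\|D_\phi v\|\le C\sqrt Y$.

Each $u_l$ is odd, so Lemmas 4.5 and 4.6 give $\mathbb Eu_l^2=O(1/\log n)$. Thus $\mathbb EY\le\zeta$ for large $n$. The weight vector $(v_l^2)_l$ has norm at most $\zeta$. By Lemma 4.5, $Y$ satisfies the hypotheses of Lemma 4.6 with $\varrho=C\zeta$ and $V=C\zeta^2$. Therefore $\mathbb P(Y>C\zeta)\le n^{-5}$.

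Let $[F]$ be the projection of $F$ onto $[-1,1]$, and define
$$\widetilde F=[F]\cdot\min\{1,(2-Y/\sqrt\zeta)_+\}.$$
Consider two configurations that differ in one $\epsilon_i$. If $Y\ge2\sqrt\zeta$ at both, then $\widetilde F$ vanishes at both. Otherwise, Lemma 4.5, applied at a configuration where $Y<2\sqrt\zeta$, shows that $F$ changes by at most $C\zeta^{1/4}$. The second factor changes by at most $C\sqrt\zeta$. Hence $\partial_i\widetilde F\le C\zeta^{1/4}$.

The product rule shows in the same way that $\widetilde F$ is $C\zeta^{1/4}$-Lipschitz in $\xi$. Also, $\partial_i\widetilde F\le\partial_iF+\zeta^{-1/2}\partial_iY$, so $\sum_i(\partial_i\widetilde F)^2\le C$.

Since $F$ is odd and $Y$ is even, $\mathbb E\widetilde F=0$. Lemma 4.6 gives $\mathbb P(|\widetilde F|>C\zeta^{1/4})\le n^{-5}$. Choose $\zeta$ so that $C\zeta\le\sqrt\zeta$ and $C\zeta^{1/4}\le\delta'$. Outside the two exceptional events, $|[F]|=|\widetilde F|\le\delta'<1$, and thus $|F|\le\delta'$. ∎

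### 4.4. Conditioning of the preconditioned KKT matrices

**Theorem 4.9.** *Suppose that (4.1) and Assumptions 4.1 and 4.2 hold. There is a constant $C_1$, depending only on $(p,\eta,r)$, such that the following statements hold with probability at least*
$$1-C_1\big(k^{r+1}/n^r+n^{-\alpha/2}\big).$$

1. *Problem (3.1) has a unique solution, $\mathcal A=\mathcal E=\mathcal S$, and $\lambda_{\mathcal S}=\lambda_{\min}(Q^\star)\ge\omega$.*
2. *For every $\mu>0$, the central point satisfies*
$$\frac1{\lambda_{\mathcal S}+4\mu/\lambda^2}\le\kappa_\mu\le\frac{1+C_0\mu/\lambda^2}{\lambda_{\mathcal S}},\qquad \widehat\kappa_\mu\le\frac{C_0}{2\lambda_{\mathcal S}}. \tag{4.9}$$
3. *On the small neighborhood, the two upper bounds hold after multiplication by $4$ and $16$, respectively.*

*Proof.* By enlarging $C_1$, we may assume that $n$ is large and that $k\le n^{r/(r+1)}$.

*Step 1: sets of neighbors.* Let $m=\lceil(3C_2/\delta)^2\rceil$ and $N_0=1$. For $h=0,\dots,m-1$, let $\zeta_h$ be given by Lemma 4.8 with $\delta'=\delta/(3\sqrt{N_h})$, and let $N_{h+1}=N_h(1+\zeta_h^{-2})$. These numbers depend only on $(p,\eta,r)$. For $j\in[n]$, define
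$$\mathcal N_0(j)=\{j\},\qquad \mathcal N_{h+1}(j)=\mathcal N_h(j)\cup\{l:\ |Q_{il}|>\zeta_h\text{ for some }i\in\mathcal N_h(j)\}.$$
The rows of $Q$ have norm at most $1$, so $|\mathcal N_h(j)|\le N_h$. These sets are deterministic and do not depend on $\mu$. By a union bound, the event
$$|\mathcal S\cap\mathcal N_m(j)|\le r\quad\text{for all }j \tag{4.10}$$
fails with probability at most $n(N_mk/n)^{r+1}=O(k^{r+1}/n^r)$.

*Step 2: a fixed barrier parameter.* Condition on a set $\bar{\mathcal S}$ as in Lemma 4.4, fix $\mu$, and consider the solution of (4.7). With probability $1-O(n^{-4})$, the following bounds hold for all $j$ and all $h<m$, where $\mathcal N_h=\mathcal N_h(j)$:
$$\|x_{\mathcal N_m}\|\le C_2,\qquad \big\|\big(Q(I-E_{\mathcal N_{h+1}})x\big)_{\mathcal N_h}\big\|\le\frac\delta3,\qquad \|(Q\xi)_{\mathcal N_m}\|\le\frac\delta3. \tag{4.11}$$
The first bound is Lemma 4.7. The second is Lemma 4.8, applied to each row indexed by $\mathcal N_h$. The third follows from Gaussian concentration, since $\sigma(\sqrt{N_m}+\sqrt{10\log n})\le4\sigma\sqrt{\log n}\le\delta/3$.

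Assume (4.10) and (4.11), and fix $j$. The $m$ sets $\mathcal N_{h+1}\setminus\mathcal N_h$ are disjoint. On one of them, the norm of $x$ is therefore at most $C_2/\sqrt m\le\delta/3$. For this $h$, (4.8) gives
$$g_{\mathcal N_h}=Q_{\mathcal N_h\times\mathcal N_h}x_{\mathcal N_h}+w,\qquad\|w\|\le\delta .$$
We apply Lemma 4.3 with $\mathcal T=\mathcal S\cap\mathcal N_h$.

- If $j\notin\mathcal S$, then $|g_j|<t$, so $u_j\in J_0$.
- If $j\in\mathcal S$, then $|u_j|\le H+1$. When $\mu<1/2$, we have $c<2$ and $a_j/c+\epsilon_ju_j\ge2$. Thus $a_j/c+\epsilon_ju_j\in J_1$ for every value of $\mu$.

The modification is therefore inactive at every index. Hence $(g,u)$ solves (4.3), and $g=g(\mu)$. Using $\beta=\beta^\circ+cu-g$, we obtain
$$|g_j(\mu)|<t\quad(j\notin\mathcal S),\qquad |\beta_j(\mu)|\ge3\quad(j\in\mathcal S,\ \mu<1/2). \tag{4.12}$$

*Step 3: all barrier parameters.* Consider the grid
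$$\{(i/n)^2:1\le i\le n\}\cup\{e^{i/n}:1\le i\le2n^2\}.$$
With the probability stated in the theorem, the conclusion of Lemma 4.4 holds, (4.12) holds at all $O(n^2)$ grid points, and $\|\xi\|_\infty\le1$. We work on this event.

Let $\dot g=dg/d\mu$ and $X=(\sum_iB''(g_i)\dot g_i^2)^{1/2}\ge\|\dot g\|$. Differentiating (4.2) and using $(B')^2\le B''$, we get
$$\|\dot g\|^2+\mu X^2=-\sum_iB'(g_i)\dot g_i\le\sqrt n\,X .$$
Hence $\|\dot g\|\le\sqrt n\,\min\{1/(2\sqrt\mu),1/\mu\}$. It follows that $g$ moves by at most $n^{-1/2}$ between consecutive grid points, and also before the first one.

For $\mu\ge e^{2n}$, we use $\|g\|^2=g^\top(y-\beta)\le\|g\|\|y\|-2\mu\|g\|^2$, which gives $\|g\|\le\|y\|/(2\mu)=o(1)$. Altogether,
$$|g_j(\mu)|\le(1+t)/2\qquad\text{for all }j\notin\mathcal S\text{ and all }\mu>0. \tag{4.13}$$

Let $\mu\le1/4$, and let $\mu'$ be the next grid point, so that $\mu'-\mu\le2/n$. By (4.2) and (4.13), the part of $\beta(\mu)-\beta(\mu')$ outside $\mathcal S$ has norm $O(n^{-1/2})$. The same is true on $\mathcal S$, because $Q(\beta(\mu)-\beta(\mu'))=g(\mu')-g(\mu)$ and $\lambda_{\mathcal S}\ge\lambda_{\bar{\mathcal S}}\ge\omega$. Thus
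$$|\beta_j(\mu)|\ge2\qquad\text{for all }j\in\mathcal S\text{ and all }\mu\le1/4. \tag{4.14}$$

*Step 4: spectral bounds.* As $\mu\to0$, $g(\mu)$ converges because $\|\dot g\|$ is integrable, and $\beta(\mu)$ tends to zero outside $\mathcal S$. Since $\lambda_{\mathcal S}>0$, $\beta(\mu)$ converges, and its limit satisfies the KKT conditions. By (4.13) and (4.14), $\mathcal E\subseteq\mathcal S\subseteq\mathcal A$, so the three sets coincide. Uniqueness follows from $\lambda_{\mathcal S}>0$.

By (4.2), $\Omega\preceq(1+2\mu)^{-1}I$. For $j\notin\mathcal S$, (4.13) gives $\Omega_{jj}\ge(1+C_0\mu)^{-1}$. For $j\in\mathcal S$, we have $\Omega_{jj}\le4\mu$. This is trivial if $\mu>1/4$, and otherwise it follows from (4.14) and
$$\Omega_{jj}\le W_{jj}=\frac{4\mu}{s_{1j}^2+s_{2j}^2}\le\frac{\mu}{\beta_j^2}.$$
Consequently,
$$\frac{\widehat K_{\mathcal S}}{1+C_0\mu}\preceq\widehat K\preceq\widehat K_{\mathcal S}+4\mu I,\qquad \widehat K\preceq\frac I{1+2\mu}.$$
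These inequalities imply (4.9). The last statement follows from Proposition 3.3. ∎

**Remark 2.** The bounds (4.9) recover the limit of [12], with an error $O(\mu/\lambda^2)$ that is uniform in $n$. The growth for large $\mu$ is unavoidable, since $\kappa_\mu\ge1+2\mu/\lambda^2$ at every central point. It does not affect CG: by (3.3), a relative error $\varepsilon$ is reached in $O(\log(1/\varepsilon))$ iterations throughout the small neighborhood. For the DFT, each Newton system therefore costs $O(n\log n\,\log(1/\varepsilon))$ operations.

**Remark 3.** The constant $C_0$ is explicit but pessimistic, and the construction in Step 1 makes $C_1$ extremely large. The theorem describes how the conditioning scales with $n$, $k$ and $\mu$. It does not predict iteration counts at a given size.

## 5. Applications

Let $n$ be even, and let $A$ be the real form of the inverse DFT used in [12]. Up to sign and order, its columns are the following functions of $l\in[n]$:

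- $\sqrt{2/n}\cos(2\pi jl/n)$ and $\sqrt{2/n}\sin(2\pi jl/n)$, for the frequencies $0<j<n/2$;
- $\sqrt{1/n}\cos(2\pi jl/n)$, for $j\in\{0,n/2\}$.

We write $\widehat m(j)=\frac1n\sum_{l\in\mathcal M}e^{-2\pi\mathrm i jl/n}$.

### 5.1. Arbitrary missing values

**Corollary 5.1.** *Let $0<f<1/2$ and $r=\lceil1/(2f)\rceil-1$. There are $p$ and $\eta$, depending only on $f$ and satisfying (4.1), such that Assumption 4.1 holds for all large $n$ and all patterns with $|\mathcal M|\le fn$. Consequently, under Assumption 4.2 with*
$$k=o\big(n^{1-1/\lceil1/(2f)\rceil}\big),$$
*the conclusions of Theorem 4.9 hold for each such pattern with probability $1-o(1)$. The constants depend only on $f$, and the probability bound is uniform in the pattern.*

*Proof.* Since $2rf<1$, we can choose $\zeta>0$ with $2r(f+\zeta)<1$. Set $p=\eta=f+\zeta$. If the columns $i$ and $i'$ have frequencies $j$ and $j'$, the product-to-sum formulas give
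$$|\Pi_{ii'}|\le|\widehat m(j-j')|+|\widehat m(j+j')| .$$
We have $|\widehat m|\le f$. By Parseval's identity, the set $\Gamma=\{j:|\widehat m(j)|>\zeta\}$ has at most $\zeta^{-2}$ elements modulo $n$.

If $|\Pi_{ii'}|>f+\zeta$, both $j-j'$ and $j+j'$ belong to $\Gamma$, so $2j\in\Gamma+\Gamma$. This leaves at most $2\zeta^{-4}$ frequencies $j$, hence at most $4\zeta^{-4}$ columns $i$. We take these columns as $\mathcal Z$. ∎

The same proof applies to two- and three-dimensional grids, where the map $j\mapsto2j$ is at most $8$-to-one.

### 5.2. Periodic missing values

The threshold in Corollary 5.1 is attained by a Dirac comb, the classical extremal example for uncertainty principles [7].

**Proposition 5.2.** *Let $r\ge0$, let $R=2r+2$ divide $n$, and let $\mathcal M$ consist of the multiples of $R$. Suppose that Assumption 4.2 holds with any $C_0\ge4$, that $k\le n/2$, and that $k^{r+1}/n^r\to\infty$. With probability tending to $1$, problem (3.1) has several solutions, and $\kappa_\mu=\Theta(1/\mu)$ as $\mu\to0$.*

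*Proof.* Here $\widehat m(j)=1/R$ if $n/R$ divides $j$, and $\widehat m(j)=0$ otherwise. For an integer $0<j_0<n/(2R)$, consider the $R$ cosine columns with frequencies $j\equiv\pm j_0\pmod{n/R}$. By the product-to-sum formulas, they index a diagonal block $\frac1R\mathbf 1\mathbf 1^\top$ of $\Pi$, with no coupling to the other columns. There are at least $n/(2R)-1$ such blocks, and (3.1) separates across them.

Call a block *balanced* if $\epsilon_i=1$ on half of it and $\epsilon_i=0$ on the other half. These events are independent, and each has probability at least $(k/(4n))^{r+1}$. With probability tending to $1$, some block is balanced and $\|\xi\|_\infty\le\lambda/2$.

On this block, set $g_i=\lambda$ where $\epsilon_i=1$, and $g_i=-\lambda$ elsewhere. For every $\theta\in(3\lambda/2,5\lambda/2)$, the vector $\beta=y-g-\theta\mathbf 1$ has the signs of $g$. Since $\mathbf 1^\top g=0$, it also satisfies $Q(y-\beta)=g$ on the block. All these vectors are optimal for the block, and Theorem 3.4 applies. ∎

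For $r=\lceil1/(2f)\rceil-1$, this pattern erases a fraction $1/R\le f$ of the samples. The threshold in Corollary 5.1 is therefore exact, with no logarithmic gap. The case $r=0$ shows that no growing sparsity can be allowed for all patterns when $f\ge1/2$.

**Remark 4.** For any pattern that contains this comb, $\ker M_\perp$ contains a vector with only $R$ nonzero entries. The RIP of order $R$ then fails, so the bounds of [8] do not control the condition number once $R$ coefficients are active. Corollary 5.1 still covers polynomially many coefficients whenever $|\mathcal M|\le fn$ with $f<1/2$. On the other hand, the analysis of [8] requires no model for the signal.

**Remark 5.** Theorem 4.9 cannot be extended to the large neighborhood. For the comb, place one block at its central point with parameter $\gamma\mu+(1-\gamma)n\mu/R$. Place the remaining coordinates at their central point with parameter $\gamma\mu$. The resulting point has duality measure $\mu$ and belongs to the large neighborhood. The block supports a nonzero vector of $\operatorname{range}\Pi$, so (4.2) gives $\kappa_\mu\ge2(1-\gamma)n\mu/(R\lambda^2)$.

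## 6. Conclusions and perspectives

For a fixed instance, the preconditioner of [12] keeps the condition number bounded as $\mu\to0$ exactly when the solution is unique. For random sparse signals, it gives a CG rate independent of the dimension and of the barrier parameter, for any placement of a fraction $f<1/2$ of missing samples. This holds below the sparsity $n^{1-1/\lceil1/(2f)\rceil}$, and it can fail above it.

Three questions remain open. Our proof uses the lower bound on the amplitudes to keep the second derivatives in the auxiliary system bounded, and we do not know whether the dimension-free bound needs it. We also do not know whether that bound extends to the two-sided neighborhood $\gamma\mu\le s_i\nu_i\le\mu/\gamma$, which Remark 5 does not exclude. Finally, estimates for realistic problem sizes would require much smaller constants.
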